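# Differentially Private Sparse Learning under Identifiability Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider private estimation of an $s$-sparse parameter from $n$ examples whose loss gradients are bounded in $\ell_\infty$-norm. We give a teacher–student algorithm for smooth or generalized linear losses that needs neither curvature nor convexity. On every dataset, its error is essentially at most a constant times the radius of the set of $s$-sparse vectors whose loss exceeds that of the target by at most $\tilde O(\sqrt s/(n\epsilon))$. The best earlier level is $\tilde O(s/(n\epsilon))$, and ours is optimal up to logarithms even when the support is known. Under quadratic growth on $s$-sparse vectors alone, the privacy term of the squared error improves from $\tilde O(s^3/(n\epsilon)^2)$ to the optimal $\tilde O(s^2/(n\epsilon)^2)$, with no condition number. The main tool is a multilevel entropy penalty that makes best subset selection stable.

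## 1 Introduction

Sparse models are often fitted to sensitive records with many strongly correlated features. Given a private dataset $S=\{(x_i,y_i)\}_{i=1}^n$, we want to estimate a vector $\theta^*\in\Theta$ that nearly solves

$$\min_{\theta\in\Theta}\ L_S(\theta):=\frac1n\sum_{i=1}^n\ell(\theta;x_i,y_i),\qquad \Theta=\{\theta\in\mathbb R^d:\|\theta\|_0\le s,\ \|\theta\|_1\le B\}.$$

The estimator must be $(\epsilon,\delta)$-differentially private (DP). The gradient of each loss has $\ell_\infty$-norm at most $\gamma$.

Two kinds of guarantee are known. Noisy iterative hard thresholding (Wang and Gu, 2019a; Cai et al., 2020, 2021) has a privacy term of order $s^2/(n\epsilon)^2$ in the squared error. It needs a lower curvature bound $\mu$ and an upper bound $\beta$ on directions much denser than $s$, and it degrades with $\kappa=\beta/\mu$. The exponential mechanism (McSherry and Talwar, 2007) on a net of $\Theta$ needs no curvature, but its excess loss is $\tilde O(\gamma Bs/(n\epsilon))$. Under quadratic growth, repeating it on shrinking balls gives only $s^3/(n\epsilon)^2$.

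Wang and Gu (2019b), hereafter [WG], proposed knowledge transfer as a way to avoid curvature assumptions. A non-private teacher labels auxiliary features, the labels are perturbed, and a sparse student is fitted to them. Their main theorem states a privacy term $\tilde O(\gamma s^{3/2}/(n\epsilon))$ for the squared parameter error, with no condition on the design. This cannot hold as stated, because $\theta^*$ need not be identifiable. Their sensitivity bound also fails, because one example can change the teacher's support. Appendix A.2 gives both counterexamples.

This leaves the question of whether identifiability of the sparse parameter is by itself enough for the optimal privacy cost. We show that it is. Let $\omega(\alpha)$ be the largest distance from $\theta^*$ of a vector in $\Theta$ with loss at most $L_S(\theta^*)+\alpha$. We keep the pipeline of [WG] and replace its teacher by the mean of a regularized distribution over sparse vectors. Our contributions, compared with earlier work in Table 1, are as follows.

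- For every smooth or generalized linear loss, convex or not, and every dataset, we bound the error by $O(\omega(\alpha))$ with $\alpha=\tilde O(\sqrt s/(n\epsilon))$. To our knowledge, this level is smaller than any earlier one by a factor $\sqrt s$, up to logarithms.
- Under quadratic growth on $\Theta$, the privacy term is $\tilde O(\gamma^2s^2/(\mu n\epsilon)^2)$. This gains a factor $s$ over what was known under that assumption. The output is $s$-sparse, and the algorithm does not need to know $\mu$.
- Both bounds are optimal up to logarithms, and neither is attainable with $\delta=0$.

Like best subset selection, the algorithm takes time exponential in $s$. For convex losses with curvature on a cone, Appendix A.1 attains the same rate in polynomial time.

**Table 1.** Squared error for generalized linear losses, omitting logarithms. Rows with $\mu$ show the privacy term only.

| Algorithm | Curvature assumption | Utility | Time |
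|---|---|---|---|
| Exponential mechanism | none | $\omega(\gamma Bs/(n\epsilon))^2$ | exponential |
| **Theorem 4.5** | none | $\omega(\gamma B\sqrt s/(n\epsilon))^2$ | exponential |
| Localized exponential mechanism | lower, on $\Theta$ | $\gamma^2s^3/(\mu n\epsilon)^2$ | exponential |
| **Corollary 4.7** | lower, on $\Theta$ | $\gamma^2s^2/(\mu n\epsilon)^2$ | exponential |
| Cai et al. (2020) | lower and upper, beyond order $s$ | $C(\kappa)\gamma^2s^2/(\mu n\epsilon)^2$ | polynomial |
| **Theorem A.1** | lower, on a cone | $\gamma^2s^2/(\mu n\epsilon)^2$ | polynomial |

**Notation.** Throughout, $d\ge2$, $1\le s\le d$, $0<\epsilon\le1$, $0<\delta\le1/e$ and $0<\zeta<1$. The letters $C$ and $c_0$ denote positive absolute constants, and $\tilde O$ hides powers of $\log(nd/(\delta\zeta))$. The standard basis vectors are $e_j$. We write $\mathrm{Ent}(p)$ for Shannon entropy and $D(p,p')=\sum(p-p')\log(p/p')$ for the symmetrized Kullback–Leibler divergence.

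### 1.1 Additional Related Work

Private support selection is studied by Kifer et al. (2012), Roy et al. (2024) and Gu and Cai (2026). Exact support recovery requires the nonzero coefficients to be large, which we do not assume. Talwar et al. (2015) obtain excess risk $\tilde O((n\epsilon)^{-2/3})$ for least squares on the $\ell_1$-ball, a rate that does not benefit from sparsity. Chen et al. (2026) treat sparse Gaussian means under pure DP.

Several of our ingredients are borrowed. Sampling coordinates is Maurey's method (Pisier, 1981). Multilevel entropy penalties were used for generalization bounds by Asadi and Abbe (2020); see also Audibert and Bousquet (2007). Stability through regularization goes back to Bousquet and Elisseeff (2002), and projecting noisy answers to Nikolov et al. (2013). The shrinking balls follow Feldman et al. (2020) and Asi, Levy and Duchi (2021). The new step is the sensitivity bound of Lemma B.3, which holds over the non-convex set $\Theta$ and has no polynomial dependence on $s$.

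## 2 Preliminaries

Two datasets are adjacent if they differ in one example.

**Definition 2.1** (Dwork et al., 2006). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for all adjacent $S,S'$ and all events $O$.

**Lemma 2.2** (Bun and Steinke, 2016). Suppose that each of $T$ adaptive rounds releases a vector of $\ell_2$-sensitivity $\Delta_t$ plus $N(0,\sigma_t^2I)$ noise, where $\Delta_t/\sigma_t\le\epsilon/(2\sqrt{T\log(1/\delta)})$. Then every function of the releases is $(\epsilon,\delta)$-DP.

Indeed, the releases satisfy $\rho$-zero-concentrated DP with $\rho=\epsilon^2/(8\log(1/\delta))$, and $\rho+2\sqrt{\rho\log(1/\delta)}\le\epsilon$.

Let $\tilde X\in\mathbb R^{m\times d}$ be any nonzero public matrix of auxiliary features. We measure error in the seminorm $\|v\|_{\tilde X}=\|\tilde Xv\|_2/\sqrt m$. The *Euclidean case* is $\tilde X=\sqrt d\,I_d$, which uses no public data and gives $\|v\|_{\tilde X}=\|v\|_2$.

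**Definition 2.3.** Given $S$ and $\theta^*\in\Theta$, the modulus of identifiability at level $\alpha\ge0$ is

$$\omega(\alpha)=\sup\{\|\theta-\theta^*\|_{\tilde X}:\ \theta\in\Theta,\ L_S(\theta)\le L_S(\theta^*)+\alpha\}.$$

## 3 The Proposed Algorithm

The algorithm runs for $T$ rounds and halves a search radius in each. Put $b(r)=\min\{2B,\sqrt{2s}\,r\}$ in the Euclidean case and $b(r)=2B$ otherwise. Two points of $\Theta$ within distance $r$ in $\|\cdot\|_{\tilde X}$ are then within distance $b(r)$ in $\ell_1$. Set

$$J=\lceil\log_2(s\log(3nd))\rceil,\qquad M=J+2,\qquad V=s\log(ed/s)+\log(T/\zeta),$$

$$\eta=\frac{384\,M\sqrt{VT\log(2d)\log(1/\delta)}}{n\epsilon}.$$

We have $T=O(\log n)$ in mind, so that $\eta=\tilde O(\sqrt s/(n\epsilon))$. The algorithm also uses a function $\Gamma(b)$, given in Condition 4.1, that measures how much one loss varies on an $\ell_1$-ball of radius $b$.

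**Algorithm 1** (Localized knowledge transfer). Set $\theta_0=0$ and $r_0=\max_{\theta\in\Theta}\|\theta\|_{\tilde X}$. For $t=0,\dots,T-1$:

1. Let $r_t=2^{-t}r_0$, $\ \sigma_t=r_t/(48\sqrt V)$ and $\Theta_t=\{\theta\in\Theta:\|\theta-\theta_t\|_{\tilde X}\le r_t\}$.
2. Compute the teacher $\hat\theta_t$ by Algorithm 2 with center $\theta_t$ and radius $r_t$.
3. Generate labels $y^{\mathrm p}=\tilde X\hat\theta_t+\sqrt m\,\sigma_tg_t$, where $g_t\sim N(0,I_m)$.
4. Fit the student $\theta_{t+1}\in\arg\min_{\theta\in\Theta_t}\|y^{\mathrm p}-\tilde X\theta\|_2$.

Output $\theta^{\mathrm p}=\theta_T$.

The teacher uses the following sampling scheme. Fix a center $c$ and a radius $b$. For $\|\theta-c\|_1\le b$, define a distribution on the $2d$ atoms $c\pm be_j$ by

$$P_\theta(c\pm be_j)=\frac{\max\{\pm(\theta_j-c_j),0\}}{b}+\frac{1-\|\theta-c\|_1/b}{2d}.$$

Its mean is $\theta$. For a finitely supported distribution $q$ on such vectors, let

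$$\bar\theta(q)=\sum_\theta q(\theta)\,\theta,\qquad q^{[k]}=\sum_\theta q(\theta)P_\theta^{\otimes k},\qquad \mathcal E(q)=\sum_{j=0}^J2^{-j}\,\mathrm{Ent}\big(q^{[2^j]}\big)+2^{-J}\,\mathrm{Ent}(q).$$

Thus $q^{[k]}$ is the law of $k$ atoms drawn independently from $P_\theta$, for a single $\theta\sim q$.

**Algorithm 2** (Teacher with center $c$ and radius $r$).

1. Let $b=b(r)$, $\ \alpha=\eta\,\Gamma(b)$ and $\lambda=\alpha/(M\log(2d))$.
2. Without using $S$, choose a subset $\mathcal N$ of $\{\theta\in\Theta:\|\theta-c\|_{\tilde X}\le r\}$ that is a $(b/n)$-net in $\ell_1$ and has $|\mathcal N|\le(3nd)^s$.
3. Over distributions $q$ on $\mathcal N$, let $q_S$ minimize the convex function
$$F_S(q)=\mathbb E_{\theta\sim q}L_S(\theta)+\frac{\alpha}{r^2}\|\bar\theta(q)-c\|_{\tilde X}^2-\lambda\,\mathcal E(q).$$

Output $\bar\theta(q_S)$.

The net exists because there are at most $d^s$ supports of size $s$, and by a volume argument each needs at most $(2n+1)^s$ points.

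The weights in $\mathcal E$ balance two effects. A sample of $k$ atoms has entropy at most $k\log(2d)$, and it determines the loss on any one example to within about $\Gamma(b)/\sqrt k$. The cost of stabilizing a level is governed by its entropy times the square of its loss increment, and this product does not depend on $k$. A penalty on $\mathrm{Ent}(q)$ alone would pair entropy of order $s\log d$ with the full range $\Gamma(b)$.

## 4 Main Results

We use two conditions. The first concerns only the loss function and the domain of the examples.

**Condition 4.1.** One of the following holds for all possible examples $(x,y)$.

(a) *Generalized linear loss.* We have $\ell(\theta;x,y)=\phi(\langle x,\theta\rangle,y)$, where $\|x\|_\infty\le K$ and $\phi(\cdot,y)$ is $(\gamma/K)$-Lipschitz. In this case put $H=0$.

(b) *Smooth loss.* On $\{\|\theta\|_1\le3B\}$ we have $\|\nabla\ell(\theta)\|_\infty\le\gamma$ and $\|\nabla\ell(\theta)-\nabla\ell(\theta')\|_\infty\le H\|\theta-\theta'\|_1$.

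In both cases, $\Gamma(b)=\gamma b+Hb^2$.

A gradient that is $\bar\beta$-Lipschitz in the Euclidean norm satisfies the second inequality in (b) with $H=\bar\beta$. The next condition is needed only in the corollaries.

**Condition 4.2.** For all $\theta\in\Theta$,
$$L_S(\theta)-L_S(\theta^*)\ge\frac\mu2\|\theta-\theta^*\|_2^2-\varepsilon_n\|\theta-\theta^*\|_1.$$

It holds if $\|\nabla L_S(\theta^*)\|_\infty\le\varepsilon_n$ and the Hessian of $L_S$ is at least $\mu$ in $2s$-sparse directions.

### 4.1 Results for Generic Models

**Theorem 4.3** (Privacy). Under Condition 4.1, Algorithm 1 is $(\epsilon,\delta)$-DP.

**Remark 4.4.** Privacy does not rely on any eigenvalue property of $S$ or $\tilde X$. Condition 4.1 is stronger than the hypothesis of [WG], which bounds gradients only at the minimizer. It holds for the logistic, Huber, hinge and absolute losses with bounded features.

**Theorem 4.5** (Utility). Assume Condition 4.1, and fix any dataset $S$ and any $\theta^*\in\Theta$. Let $r_*\ge0$ satisfy

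$$\omega\big(65\,\eta\,\Gamma(b(r))\big)\le r/8\qquad\text{for all }r>r_*.\tag{1}$$

With probability at least $1-\zeta$, we have $\|\theta^{\mathrm p}-\theta^*\|_{\tilde X}\le\max\{3r_*,\,2^{-T}r_0\}$. In particular,

$$\|\theta^{\mathrm p}-\theta^*\|_{\tilde X}\le24\,\omega(\alpha_*)+2^{-T}r_0,\qquad \alpha_*=65\,\eta\,\Gamma(2B)=\tilde O\Big(\frac{(\gamma B+HB^2)\sqrt s}{n\epsilon}\Big).$$

**Remark 4.6.** [WG] treat $\|\theta^*\|_\infty$ as a constant, which corresponds to $B\asymp s$. For generalized linear losses, $\alpha_*$ is then $\tilde O(\gamma s^{3/2}/(n\epsilon))$. So the quantity that they state as a bound on the squared distance is valid on every dataset, up to logarithms, as a level of the loss.

Quadratic growth gives a faster rate, because $b(r)$ shrinks with $r$.

**Corollary 4.7.** In the Euclidean case, assume Conditions 4.1 and 4.2, and suppose that $\eta sH\le c_0\mu$. With probability at least $1-\zeta$,

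$$\|\theta^{\mathrm p}-\theta^*\|_2^2\le C\,\frac{s\,\varepsilon_n^2}{\mu^2}+C\,\frac{\gamma^2s\,\eta^2}{\mu^2}+4^{-T}B^2.$$

The second term is $\tilde O\big(\gamma^2s^2/(\mu n\epsilon)^2\big)$.

**Remark 4.8.** The requirement on $H$ is vacuous for generalized linear losses. [WG] state this rate, with fewer logarithms, under two-sided eigenvalue bounds of order $C\kappa^2s$, and their output has that many nonzeros. Condition 4.2 is much weaker. For example, take least squares with Gram matrix $I-vv^\top$, where $v$ is a unit vector with $4s$ equal nonzero entries. Then $\mu=1/2$, although the smallest $4s$-sparse eigenvalue is zero.

Standard arguments show that these guarantees are tight.

**Theorem 4.9** (Lower bounds). Consider the squared loss with $\|x\|_\infty\le1$, $|y|\le1$ and $B=1$. Let $d=s$ be a power of two. In each case below, every algorithm has a dataset on which $L_S$ is $\mu$-strongly convex, its minimizer $\theta^*$ lies in $\Theta$, and the stated bound holds.

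(i) The algorithm is $(\epsilon,\delta)$-DP with $\delta\le\epsilon/10$, and $\mu=Ns/n$ for an integer $N\in[\sqrt s/\epsilon,\,n/s]$. Then $\|\theta^{\mathrm p}-\theta^*\|_2^2\ge s^2/(8\mu n\epsilon)^2$ with probability at least $1/16$.

(ii) The algorithm is $(\epsilon,0)$-DP, $s\ge32$, $n\ge s^2/\epsilon$ and $\mu=s\lfloor s/(16\epsilon)\rfloor/n$. Then $\|\theta^{\mathrm p}-\theta^*\|_2^2\ge c_0s^3/(\mu n\epsilon)^2$ with probability at least $1/2$.

**Remark 4.10.** Part (i) matches Corollary 4.7. On these datasets $\omega(\alpha)^2\le2\alpha/\mu$. Taking $N=\lceil\sqrt s/\epsilon\rceil$ shows that a guarantee of the form $O(\omega(\alpha))$ requires $\alpha=\Omega(\sqrt s/(n\epsilon))$, which matches Theorem 4.5. By part (ii), a pure DP method such as the exponential mechanism requires $\alpha=\Omega(s/(n\epsilon))$.

### 4.2 Results for Specific Models

In this subsection $\theta^*\in\Theta$, and $X$ is a fixed design with $\|x_i\|_\infty\le K$.

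#### 4.2.1 Sparse linear regression

Let $y=X\theta^*+\xi$ with $\xi\sim N(0,\nu^2I_n)$, and put $\bar\nu=\nu\sqrt{2\log(2n/\zeta)}$. In round $t$, use the Huber loss with threshold $\bar\nu+2Kb(r_t)$. Take $\Gamma(b)=K\bar\nu b+2K^2b^2$.

**Corollary 4.11.** This algorithm is $(\epsilon,\delta)$-DP. Suppose that $\|Xv\|_2^2/n\ge\mu\|v\|_{\tilde X}^2$ for all $2s$-sparse $v$. With probability at least $1-3\zeta$,

$$\|\theta^{\mathrm p}-\theta^*\|_{\tilde X}^2\le C\frac{\nu^2V}{\mu n}+C\frac{\eta KB(\bar\nu+KB)}{\mu}+4^{-T}r_0^2.$$

In the Euclidean case, if also $\eta sK^2\le c_0\mu$, the second term can be replaced by
$$C\frac{K^2\bar\nu^2s\eta^2}{\mu^2}=\tilde O\Big(\frac{K^2\nu^2s^2}{\mu^2n^2\epsilon^2}\Big).$$

**Remark 4.12.** The Euclidean bound gives $s^2$ for arbitrary bounded designs. [WG] state $s^3$ for Gaussian designs, and Cai et al. (2021) prove $s^2$ for well-conditioned sub-Gaussian designs. If the features are public, we may take $\tilde X=X$ and $\mu=1$. The first bound then controls the prediction error with no eigenvalue assumption.

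#### 4.2.2 Sparse logistic regression

Let the labels $y_i\in\{0,1\}$ be independent with $\mathbb P(y_i=1)=1/(1+e^{-\langle x_i,\theta^*\rangle})$. Use the loss $\phi(u,y)=\log(1+e^u)-yu$.

**Corollary 4.13.** Suppose that $L_S(\theta)-L_S(\theta^*)-\langle\nabla L_S(\theta^*),\theta-\theta^*\rangle\ge\frac\mu2\|\theta-\theta^*\|_2^2$ on $\Theta$. (The left side does not depend on the labels.) In the Euclidean case, with probability at least $1-2\zeta$,

$$\|\theta^{\mathrm p}-\theta^*\|_2^2\le C\frac{K^2s\log(2d/\zeta)}{\mu^2n}+C\frac{K^2s\eta^2}{\mu^2}+4^{-T}B^2.$$

## 5 Conclusions and Future Work

A stable teacher lets knowledge transfer attain the optimal privacy cost, up to logarithms, whenever the sparse parameter is identifiable. We have not optimized constants or logarithms. Our bounds concern distance to $\theta^*$. We do not know whether a private $s$-sparse vector can always reach excess loss $\tilde O(\sqrt s/(n\epsilon))$ when the features are private and many distant sparse vectors fit equally well.

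## Appendix A Additional Results

### A.1 A Polynomial-Time Variant

For convex losses, an $\ell_p$ penalty as in Asi, Feldman, Koren and Talwar (2021) can replace $\mathcal E$. Work in the Euclidean case, and let $p=1+1/\log(2d)$ and $\eta'=\eta/M$. In a round with center $c$ and radius $r$, put $b=\sqrt{2s}\,r$ and $\alpha=\eta'\gamma b$. Change Algorithm 1 in two places.

- The teacher is a point within Euclidean distance $\iota=r\sqrt{\log(2d)}/(n\eta')$ of the minimizer of
$$L_S(\theta)+\frac{\alpha}{b^2}\|\theta-c\|_p^2+\frac{\alpha}{r^2}\|\theta-c\|_2^2\quad\text{subject to}\quad\|\theta-c\|_1\le b.$$
- The student keeps the $s$ entries of $y^{\mathrm p}/\sqrt d$ that are largest in magnitude. If the result is farther than $3r/2$ from $c$, the student stays at $c$.

Each round thus solves one convex program in $d$ variables.

**Theorem A.1.** Let every loss be convex and $\gamma$-Lipschitz in $\ell_1$. Then this variant is $(\epsilon,\delta)$-DP. Suppose that $\theta^*\in\Theta$, and that the inequality of Condition 4.2 holds for all $\theta\in\mathbb R^d$ with $\|\theta-\theta^*\|_1\le23\sqrt s\,\|\theta-\theta^*\|_2$. Then the bound of Corollary 4.7 holds with $\eta'$ in place of $\eta$.

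### A.2 Two Examples Concerning [WG]

*Utility.* Take the squared loss with $x_i=e_1+e_2$ and $y_i=1$ for all $i$. The gradient of $L_S$ vanishes at both $e_1$ and $e_2$. Let $d=n$ and $\epsilon=n^{-1/2}$, and fix $\delta$. For large $n$, the hypotheses of Theorem 4.5 of [WG] hold for both targets, with $\gamma=1$ and working sparsity of order $\sqrt{n/\log n}$. Their bound tends to zero, but one output cannot be close to both $e_1$ and $e_2$.

*Sensitivity.* Take $\ell(\theta;x)=\frac12\|\theta-x\|_2^2$ with $d=2$ and $s=1$. Let $n-1$ examples equal $(1,1)$, and let the last be $e_1$ or $e_2$. With ridge parameter $\lambda$, the sparse minimizer is $e_1/(1+\lambda)$ or $e_2/(1+\lambda)$, respectively. The privacy proof of [WG] bounds the distance between them by $O(1/(n\lambda))$. That step uses a first-order optimality condition that requires a convex constraint set.

## Appendix B Proofs of the Main Results

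### B.1 Proof of Theorem 4.3

Fix a round with center $c$ and radius $r$, and write $\Gamma=\Gamma(b)$. Let $\mathbb E_\theta$ denote expectation over independent atoms $a_1,a_2,\dots\sim P_\theta$, and let $\bar a_k$ be the average of the first $k$. The next two lemmas are proved in Appendix D.

**Lemma B.1.** Let $\ell$ be the loss of one example. For all $\theta\in\mathcal N$ and $k\ge1$, we have $\mathbb E_\theta(\ell(\bar a_k)-\ell(\theta))^2\le4\Gamma^2/k$.

**Lemma B.2.** If $p$ and $p'$ have the same finite support, then every function $f$ satisfies
$$(\mathbb E_pf-\mathbb E_{p'}f)^2\le\tfrac12\big(\mathbb E_pf^2+\mathbb E_{p'}f^2\big)\,D(p,p').$$

**Lemma B.3** (Stability of the teacher). For adjacent $S$ and $S'$,
$$\|\bar\theta(q_S)-\bar\theta(q_{S'})\|_{\tilde X}\le\frac{4\,\Gamma M\sqrt{\log(2d)}}{n\alpha}\;r.$$

*Proof.* Write $q=q_S$, $q'=q_{S'}$ and $\Delta=\bar\theta(q)-\bar\theta(q')$.

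*Step 1: optimality.* The function $F_S$ is continuous and strictly convex, so $q$ is unique. It also has full support. Otherwise, mixing in the uniform distribution with a small weight $u$ would raise $\mathrm{Ent}(q)$ by order $u\log(1/u)$, while the other terms of $F_S$, being convex, would rise by at most $O(u)$. The same holds for $q'$.

Hence $q^{[k]}$ and $q'^{[k]}$ have the same support, and the gradients $\nabla F_S(q)$ and $\nabla F_{S'}(q')$ exist and are orthogonal to $q-q'$. Subtract these two orthogonality relations. Since $q\mapsto q^{[k]}$ is linear, we obtain

$$\lambda\mathcal D+\frac{2\alpha}{r^2}\|\Delta\|_{\tilde X}^2=(\mathbb E_q-\mathbb E_{q'})(L_{S'}-L_S),\tag{2}$$

where
$$\mathcal D=\sum_{j=0}^J2^{-j}D_j+2^{-J}D(q,q'),\qquad D_j=D\big(q^{[2^j]},q'^{[2^j]}\big).$$

*Step 2: chaining.* Let $\ell$ be the loss of any example. Define
$$f_0=\ell(a_1)-\ell(c),\qquad f_j=\ell(\bar a_{2^j})-\ell(\bar a_{2^{j-1}})\ \ (1\le j\le J),\qquad h(\theta)=\ell(\theta)-\mathbb E_\theta\,\ell(\bar a_{2^J}).$$
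Each $f_j$ is a function of the first $2^j$ atoms only. The sum telescopes to $\ell(\theta)=\ell(c)+\sum_j\mathbb E_\theta f_j+h(\theta)$. Therefore
$$\mathbb E_q\ell=\ell(c)+\sum_{j=0}^J\mathbb E_{q^{[2^j]}}f_j+\mathbb E_qh,$$
and likewise for $q'$.

We have $|f_0|\le\gamma b\le\Gamma$. Lemma B.1 gives $|h|\le2\Gamma2^{-J/2}$ and, for $j\ge1$,
$$(\mathbb E_\theta f_j^2)^{1/2}\le2(1+\sqrt2)\,\Gamma2^{-j/2}\le5\Gamma2^{-j/2}.$$
These bounds are uniform in $\theta$, so they hold under both mixtures. Apply Lemma B.2 to each of the $M$ terms, and then the Cauchy–Schwarz inequality:

$$|\mathbb E_q\ell-\mathbb E_{q'}\ell|\le5\Gamma\Big(\sum_{j=0}^J\sqrt{2^{-j}D_j}+\sqrt{2^{-J}D(q,q')}\Big)\le5\Gamma\sqrt{M\mathcal D}.\tag{3}$$

*Step 3: conclusion.* The function $L_{S'}-L_S$ is a difference of two losses divided by $n$. By (3), the right side of (2) is at most
$$\frac{10\Gamma}{n}\sqrt{M\mathcal D}\le\lambda\mathcal D+\frac{25\Gamma^2M}{\lambda n^2}.$$
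Cancel $\lambda\mathcal D$ and substitute $\lambda=\alpha/(M\log(2d))$. This yields
$$\|\Delta\|_{\tilde X}^2\le\frac{25}{2}\cdot\frac{\Gamma^2M^2\log(2d)\,r^2}{n^2\alpha^2}.\qquad\square$$

*Proof of Theorem 4.3.* Given the labels of earlier rounds, the center and the net of round $t$ are fixed. Since $\alpha=\eta\Gamma$, Lemma B.3 bounds the $\ell_2$-sensitivity of $\tilde X\hat\theta_t/\sqrt m$ by
$$\frac{4M\sqrt{\log(2d)}\,r_t}{n\eta}=\frac{\epsilon\,\sigma_t}{2\sqrt{T\log(1/\delta)}}.\tag{4}$$
Lemma 2.2 completes the proof. $\square$

### B.2 Proof of Theorem 4.5

We need a standard Gaussian bound, also proved in Appendix D.

**Lemma B.4.** Fix a matrix $A$ with $d$ columns and an $s$-sparse $\theta^*$, and let $g$ be a standard Gaussian vector. With probability at least $1-\zeta/T$, every $s$-sparse $\theta$ satisfies $\langle g,A(\theta-\theta^*)\rangle\le3\sqrt V\,\|A(\theta-\theta^*)\|_2$.

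*Proof of Theorem 4.5.* With probability at least $1-\zeta$, Lemma B.4 holds for $A=\tilde X/\sqrt m$ and all of $g_0,\dots,g_{T-1}$. We work on this event. Consider a round with $\theta^*\in\Theta_t$, and write $r=r_t$.

*The teacher.* We have $\mathrm{Ent}(q^{[k]})\le k\log(2d)$ and $2^{-J}\log|\mathcal N|\le1\le\log(2d)$. Hence $0\le\lambda\mathcal E\le\alpha$. Let $L_0=\min_{\mathcal N}L_S$. Comparing $q_S$ with the point mass at a minimizer gives $\mathbb E_{q_S}L_S\le L_0+2\alpha$. By Markov's inequality, $q_S$ puts mass at most $1/32$ on $\{L_S>L_0+64\alpha\}$.

The net property and $\eta\ge1/n$ give $L_0\le L_S(\theta^*)+\gamma b/n\le L_S(\theta^*)+\alpha$. So mass at least $31/32$ lies within $\omega(65\alpha)$ of $\theta^*$, and all the mass lies within $2r$ of it. By convexity of the seminorm,
$$\|\hat\theta_t-\theta^*\|_{\tilde X}\le\omega(65\alpha)+r/16.\tag{5}$$

*The student.* Put $v=A(\theta_{t+1}-\theta^*)$. Since $\theta^*$ is feasible for the least squares problem,
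$$\|v\|_2^2\le2\langle A(\hat\theta_t-\theta^*)+\sigma_tg_t,\;v\rangle.$$
Lemma B.4 and $6\sqrt V\sigma_t=r/8$ then give
$$\|\theta_{t+1}-\theta^*\|_{\tilde X}\le2\|\hat\theta_t-\theta^*\|_{\tilde X}+r/8.\tag{6}$$
If $r>r_*$, then (1), (5) and (6) bound the left side by $r/2$. Thus $\theta^*\in\Theta_{t+1}$.

*Iteration.* We start with $\theta^*\in\Theta_0$. If $r_t>r_*$ for all $t<T$, induction bounds the final error by $2^{-T}r_0$. Otherwise, let $t_0$ be the first round with $r_{t_0}\le r_*$. Then $\|\theta_{t_0}-\theta^*\|_{\tilde X}\le r_{t_0}$. Each round $t\ge t_0$ moves the student by at most $r_t$, and these radii sum to at most $2r_{t_0}$. The final error is therefore at most $3r_*$.

For the last claim, note that $r_*=8\,\omega(\alpha_*)$ satisfies (1), because $b(r)\le2B$. $\square$

### B.3 Proof of Corollary 4.7

Vectors in $\Theta$ satisfy $\|\theta-\theta^*\|_1\le\sqrt{2s}\,\|\theta-\theta^*\|_2$. Solving the quadratic inequality in Condition 4.2 gives
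$$\omega(\alpha)\le\omega_0+\sqrt{2\alpha/\mu}\tag{7}$$
with $\omega_0=2\sqrt{2s}\,\varepsilon_n/\mu$. Since $b(r)\le\sqrt{2s}\,r$,
$$\omega\big(65\eta\Gamma(b(r))\big)\le\omega_0+\sqrt{130\,\eta\gamma\sqrt{2s}\,r/\mu}+r\sqrt{260\,\eta sH/\mu}.$$
The last term is at most $r/24$ if $c_0$ is small enough. The first two are each at most $r/24$ when $r$ exceeds
$$r_*=24\,\omega_0+C\gamma\sqrt s\,\eta/\mu.\tag{8}$$
Now apply Theorem 4.5 with $r_0=B$. $\square$

### B.4 Proof of Theorem 4.9

Let $h_1,\dots,h_s\in\{\pm1\}^s$ be the rows of a Hadamard matrix. Datasets are indexed by $u\in\{\pm1\}^s$ and padded to size $n$ with copies of $(0,0)$.

(i) We use Assouad's method. Let $k=\lfloor1/\epsilon\rfloor$. For each $j$, include $N$ examples with feature $h_j$, of which $k$ have response $u_j$ and the rest have response $0$. The Hessian is $\mu I$, and the minimizer $\theta_u$ satisfies $\langle h_j,\theta_u\rangle=ku_j/N$. Thus $\|\theta_u\|_2=k/N$ and $\|\theta_u\|_1\le1$.

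Estimate $u_j$ by the sign of $\langle h_j,\theta^{\mathrm p}\rangle$. Flipping $u_j$ changes $k$ examples. By group privacy, the error probabilities $p,p'$ on the two datasets satisfy $1-p\le ep'+ek\delta\le ep'+e/10$. Hence $p+p'\ge1/4$.

Averaging over $u$, we find some $u$ for which the fraction $Z$ of wrong signs has mean at least $1/8$. So $Z\ge1/16$ with probability at least $1/16$. On that event, using $k\ge1/(2\epsilon)$,
$$\|\theta^{\mathrm p}-\theta_u\|_2^2=\frac1s\sum_j\Big(\langle h_j,\theta^{\mathrm p}\rangle-\frac{ku_j}{N}\Big)^2\ge\frac{k^2}{16N^2}\ge\frac{s^2}{(8\mu n\epsilon)^2}.$$

(ii) We use a packing argument. Let $k=\lfloor s/(16\epsilon)\rfloor$. Include $k$ copies of each $(h_j,0)$ and $k$ copies of $(u,1)$. Then
$$L_S(\theta)=\frac{k}{2n}\Big(s\|\theta\|_2^2+(\langle u,\theta\rangle-1)^2\Big),$$
which is $\mu$-strongly convex with minimizer $u/(2s)$.

By the Varshamov–Gilbert bound, there are at least $2^{s/8}$ sign vectors at pairwise Hamming distance at least $s/8$. The open balls of squared radius $1/(32s)$ around their minimizers are disjoint. Any two of the datasets differ in $k$ examples. Hence for some $u$, the output lies in its own ball with probability at most $e^{\epsilon k}2^{-s/8}\le1/2$. Finally, $1/(32s)=sk^2/(32\mu^2n^2)\ge c_0s^3/(\mu n\epsilon)^2$. $\square$

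### B.5 Proof of Theorem A.1

*Privacy.* For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ (Ball et al., 1994). Our choice of $p$ also gives $\|v\|_1\le e\|v\|_p$. Let $\Delta$ be the difference of the exact minimizers on adjacent datasets. Adding their two strong convexity inequalities yields
$$\frac{\alpha(p-1)}{b^2}\|\Delta\|_p^2+\frac{\alpha}{r^2}\|\Delta\|_2^2\le\frac\gamma n\|\Delta\|_1\le\frac{e\gamma}{n}\|\Delta\|_p.$$
Maximizing over $\|\Delta\|_p$ gives $\|\Delta\|_2\le e\iota/2$. The computed teacher therefore has sensitivity at most $(e/2+2)\iota\le4\iota$, which equals the quantity in (4). Lemma 2.2 applies.

*Utility.* Work on the event used in Section B.2, and suppose that $\|c-\theta^*\|_2\le r$. Since $c$ is $s$-sparse, $\theta^*$ is feasible. So the exact minimizer $\theta^*+v$ satisfies $L_S(\theta^*+v)\le L_S(\theta^*)+2\alpha$ and $\|v\|_1\le2b$.

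If $\|v\|_2>r/8$, then $\|v\|_1\le23\sqrt s\,\|v\|_2$, and the growth assumption gives $\mu r^2/128\le2b(\eta'\gamma+\varepsilon_n)$. This is impossible when
$$r>r_*:=256\sqrt{2s}\,(\eta'\gamma+\varepsilon_n)/\mu.$$
For such $r$, the teacher is within $r/8+\iota\le3r/16$ of $\theta^*$.

Hard thresholding is least squares over all $s$-sparse vectors, so (6) applies. It places the student within $r/2$ of $\theta^*$, and so the step is accepted. Once $r_t\le r_*$, each round moves the student by at most $3r_t/2$. The final error is at most $\max\{4r_*,2^{-T}B\}$. $\square$

## Appendix C Proofs of Specific Examples

### C.1 Proof of Corollary 4.11

Write $b=b(r_t)$. The loss of round $t$ satisfies Condition 4.1(a) with $\gamma_t=K(\bar\nu+2Kb)$, and $\gamma_tb=\Gamma(b)$. The proof of Theorem 4.3 treats each round separately, so privacy follows.

With probability at least $1-2\zeta$, we have $\|\xi\|_\infty\le\bar\nu$ and Lemma B.4 holds for $A=X$ and $g=\xi/\nu$. If $\theta^*\in\Theta_t$, then every $\theta\in\Theta_t$ has $\|\theta-\theta^*\|_1\le2b$, so its residuals are at most $\bar\nu+2Kb$ in magnitude. The Huber and squared losses then agree on $\Theta_t$. Hence (5), and with it Theorem 4.5, holds with the modulus of the squared loss.

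Put $u=\|X(\theta-\theta^*)\|_2/\sqrt n$. For the squared loss,
$$L_S(\theta)-L_S(\theta^*)\ge u^2/2-3\nu u\sqrt{V/n}.$$
So (7) holds with $\omega_0=6\nu\sqrt{V/(\mu n)}$. The first bound follows from Theorem 4.5 with $r_*=8\,\omega(\alpha_*)$. The second follows from the calculation leading to (8), with $\gamma=K\bar\nu$ and $H=2K^2$. $\square$

### C.2 Proof of Corollary 4.13

Condition 4.1(a) holds with $\gamma=K$. Each coordinate of $\nabla L_S(\theta^*)$ is an average of $n$ independent centered variables, each with range of length at most $K$. By Hoeffding's inequality and a union bound, Condition 4.2 holds with $\varepsilon_n=K\sqrt{\log(2d/\zeta)/(2n)}$ with probability at least $1-\zeta$. Apply Corollary 4.7. $\square$

## Appendix D Proofs of Additional Lemmas

### D.1 Proof of Lemma B.1

In case (a), we have $|\langle x,a_i-c\rangle|\le Kb$. Therefore
$$\mathbb E_\theta(\ell(\bar a_k)-\ell(\theta))^2\le(\gamma/K)^2\,\mathrm{Var}\langle x,\bar a_k\rangle\le\gamma^2b^2/k.$$

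In case (b), all points below lie in $\{\|w-c\|_1\le b\}\subseteq\{\|w\|_1\le3B\}$. Changing one atom changes $\ell(\bar a_k)$ by at most $2\gamma b/k$. The Efron–Stein inequality for bounded differences gives
$$\mathrm{Var}\,\ell(\bar a_k)\le\frac k4\Big(\frac{2\gamma b}{k}\Big)^2=\frac{\gamma^2b^2}{k}.$$

For the bias, let $w_i=\theta+\frac1k\sum_{l\le i}(a_l-\theta)$, so that $w_0=\theta$ and $w_k=\bar a_k$. The increment $w_i-w_{i-1}$ is centered, independent of $w_{i-1}$, and has $\ell_1$-norm at most $2b/k$. A Taylor expansion gives $|\mathbb E\ell(w_i)-\mathbb E\ell(w_{i-1})|\le2Hb^2/k^2$. Summing over $i$ bounds the bias by $2Hb^2/k$. The variance plus the squared bias is thus at most $4\Gamma^2/k$. $\square$

### D.2 Proof of Lemma B.2

The logarithmic mean is at most the arithmetic mean, so $2(u-v)^2/(u+v)\le(u-v)\log(u/v)$ for $u,v>0$. By the Cauchy–Schwarz inequality,
$$\Big(\sum f\,(p-p')\Big)^2\le\sum f^2\,\frac{p+p'}2\cdot\sum\frac{2(p-p')^2}{p+p'}\le\frac{\mathbb E_pf^2+\mathbb E_{p'}f^2}{2}\,D(p,p').\qquad\square$$

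### D.3 Proof of Lemma B.4

For $|I|=s$, let $\Pi_I$ be the orthogonal projection onto the span of the columns of $A$ indexed by $I\cup\mathrm{supp}(\theta^*)$. Its rank is at most $2s$. By Gaussian concentration, $\|\Pi_Ig\|_2>\sqrt{2s}+\sqrt{2V}$ with probability at most $e^{-V}$. A union bound over at most $(ed/s)^s$ sets $I$ gives failure probability at most $\zeta/T$. Since $V\ge s$, we have $\sqrt{2s}+\sqrt{2V}\le3\sqrt V$. Every vector $A(\theta-\theta^*)$ lies in the range of some $\Pi_I$, which proves the claim. $\square$
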